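# The computational cost of minimax optimal classification with nearest neighbours

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much computation is needed to attain the minimax rate for cost-sensitive classification on metric spaces, under measure-smoothness and margin conditions. Let $\mathcal E_n$ be the minimax excess risk with $n$ examples. The optimal mean number of distance evaluations per test point has order $n\mathcal E_n^2$ when $\mathcal E_n$ decays more slowly than $n^{-1/2}$, order $\log^2 n$ at that rate, and order $\log n$ for faster rates. These costs are attained by a cascade of nearest neighbour rules, which also has optimal worst-case prediction cost and nearly optimal training cost. For high-dimensional binary features we express the optimal prediction time of arbitrary programs in terms of the exponent of *exact* nearest neighbour search. Under the non-uniform strong exponential time hypothesis, no classifier with polynomial memory is polynomially faster than the cascade.

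## 1. Introduction

The nearest neighbour method requires nothing more than a metric, and Chaudhuri and Dasgupta (2014) showed that the same is true of its statistical guarantees. If the conditional has measure-smoothness exponent $\lambda$ and the margin exponent is $\beta$, then the excess risk is $O(n^{-\lambda(1+\beta)/(2\lambda+1)})$ on any metric space. The drawback is that each test point is compared with all $n$ training points.

Reeve and Brown (2017) asked whether optimal rates can be reconciled with efficient prediction. They extended the bound to cost-sensitive problems and showed that it survives when exact neighbours are replaced by *measure-approximate* neighbours. On a regular manifold such neighbours can be found by random projection. On a general space their theorem does not say what the neighbours cost to find, or whether a classifier has to find them at all.

In this work we treat computation as a resource in the minimax problem. Our results are as follows.

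- We determine the optimal mean and worst-case numbers of distance evaluations per prediction, up to constants, at every small target risk. We also determine the optimal training cost, up to constants for slow rates and logarithms otherwise (Section 4).
- We give one algorithm which attains all of these costs with the optimal number of examples. For fast rates it makes $O(\log n)$ evaluations per test point on average, on every metric space, whereas finding measure-approximate neighbours can take polynomially many (Section 5).
- We prove that optimal classification in high dimensions is as hard as exact nearest neighbour search, for any classifier with polynomial memory and any amount of training (Section 6).

Sections 2 and 3 give the background. The proofs are in Appendices A to D.

## 2. Background I: Classification on metric spaces

### 2.1. The classification problem

Let $(\mathcal X,\rho)$ be a separable metric space, with open balls $B_r(x)$ and closed balls $\overline B_r(x)$, and let $\mathcal Y=\{1,\dots,L\}$ with $L\ge2$. A distribution $\mathbb P$ on $\mathcal X\times\mathcal Y$ has marginal $\mu$ and conditional probability vector $\eta(x)$. We observe $n$ independent examples $(X_i,Y_i)\sim\mathbb P$.

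Predicting $y$ when the label is $l$ costs $\phi_{yl}\in[0,1]$. The cost matrix $\Phi=(\phi_{yl})$ is *reasonable* (Elkan, 2001) if $\phi_{ll}<\phi_{yl}$ whenever $y\ne l$. The vector of expected costs at $x$ is $\psi(x)=\Phi\eta(x)$. The *regret* of the label $y$ at $x$ is $\psi(x)_y-\min_l\psi(x)_l$, and the *excess risk* of a classifier is its mean regret under $\mu$. The *margin* $G(x)$ is the difference between the two smallest entries of $\psi(x)$.

### 2.2. Distribution dependent bounds

**Definition 2.1 (Measure-smooth conditional)** *The conditional is measure-smooth with constants $(\lambda,C_\lambda)$ if, for all $x,x'$ in a set of full measure,*
$$\|\eta(x)-\eta(x')\|_\infty\le C_\lambda\cdot\mu\big(B_{\rho(x,x')}(x)\big)^\lambda .$$

**Definition 2.2 (Margin condition)** *The margin condition holds with constants $(\beta,C_\beta)$ if $\mu(\{G\le\zeta\})\le C_\beta\cdot\zeta^\beta$ for all $\zeta>0$.*

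Following Chaudhuri and Dasgupta (2014), we count exact ties as small margins. The condition agrees with that of Reeve and Brown (2017), up to constants, when the optimal label is almost everywhere unique.

**Definition 2.3 (Measure class)** *Given $\Gamma=\langle(\lambda,C_\lambda),(\beta,C_\beta)\rangle$, the class $\mathcal P_\Phi(\Gamma)$ consists of all distributions, on all separable metric spaces, which satisfy Definitions 2.1 and 2.2.*

Throughout we write $q=1/\lambda$ and assume $0<\beta<q$. For an $\alpha$-Hölder conditional and a regular marginal on a $\gamma$-dimensional manifold we have $q=\gamma/\alpha$, so this is the range in the minimax theorem of Reeve and Brown (2017). Their Theorem 5 shows that $k\asymp n^{2/(2+q)}$ nearest neighbours give expected excess risk of order at most
$$\mathcal E_n:=n^{-\frac{1+\beta}{2+q}}=n^{-\frac{\lambda(1+\beta)}{2\lambda+1}} .$$
This is faster than $n^{-1/2}$, a *fast rate* in the sense of Audibert and Tsybakov (2007), exactly when $2\beta>q$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\Phi$ and $\Gamma$.

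## 3. Background II: The cost of prediction

### 3.1. Distance evaluations

On a general metric space the natural unit of computation is a distance evaluation (see Krauthgamer and Lee, 2005).

**Definition 3.1 (Learners and their costs)** *A learner receives the labels $Y_1,\dots,Y_n$ and a random seed. During training it adaptively evaluates distances $\rho(X_i,X_j)$. Given a test point $x$, it adaptively evaluates a further $t(x)$ distances among $x,X_1,\dots,X_n$ and outputs a label. It has no other access to the features, and all other computation is free.*

*Its mean cost is $\mathbb E\int t\,d\mu$, its maximal cost is $\mathbb E\sup_xt(x)$, and its training cost is the expected number of evaluations in training. We write $\mathsf{Mean}$, $\mathsf{Max}$ and $\mathsf{Train}$ for the suprema of these over $\mathcal P_\Phi(\Gamma)$. The learner is $\epsilon$-accurate if its expected excess risk is at most $\epsilon^{1+\beta}$ throughout $\mathcal P_\Phi(\Gamma)$.*

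### 3.2. Approximate neighbours and prototypes

A set of $k$ training points is $\omega$ measure-approximate if the open ball about $x$ reaching its farthest member has at most $\omega$ times the mass of the corresponding ball for the exact neighbours. A related relaxation by rank is due to Ram et al. (2009).

Such sets can be expensive to find. Let $\mu$ be uniform on $\lfloor n/(2k)\rfloor$ equidistant points. A test point typically has $k$ copies in the sample, and then only copies may be returned. Locating one takes order $n/k\asymp n^{1/(2\lambda+1)}$ evaluations on average.

The best earlier guarantees that we know of in this generality have the same order. Xue and Kpotufe (2018) and Györfi and Weiss (2021) retain about $n/k$ random prototypes, label them by $k$-nearest neighbour votes, and predict with the nearest prototype. The idea of discarding prototypes far from the decision boundary goes back to Hart (1968). Kerem and Weiss (2023) show that it improves compression rates in Euclidean space under a geometric margin condition. We know of no earlier matching lower bound on the cost of prediction.

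### 3.3. Exact search in high dimensions

Given coordinates, a classifier can do much more than evaluate distances. We study this on $\{0,1\}^d$ with the Hamming metric, which has the same balls as the Euclidean metric. A *program* is a deterministic word RAM, with logarithmic word length, which has random access to a precomputed table.

**Definition 3.2 (Search exponent)** *Let $\kappa_*$ be the infimum of those $\kappa\ge0$ for which there are a program and a constant $K\ge1$ with the following property. For all $m,d\ge2$, every list of $m$ distinct points in $\{0,1\}^d$ has a table of size at most $(md)^K$ with which the program finds the first nearest point to any query in time $m^\kappa d^K$.*

A linear scan gives $\kappa_*\le1$. If a fixed approximation factor in the distance is allowed, the exponent falls to zero (Indyk and Motwani, 1998). Exact search is conjectured to be much harder (see Pestov, 2013; Bringmann, 2021).

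### 3.4. Motivating questions

How many distances must an optimal classifier evaluate? Does the margin reduce computation, as it reduces risk? Can additional data or training buy faster predictions? Can hashing, projections or neural networks do better once coordinates are available?

## 4. Minimax costs for classification on metric spaces

Define $N_\epsilon=\epsilon^{-(2+q)}$, $W_\epsilon=\epsilon^{-(q-\beta)}$ and
$$T_\epsilon=\begin{cases}\epsilon^{-(q-2\beta)}&\text{if }2\beta<q,\\ \log^2(1/\epsilon)&\text{if }2\beta=q,\\ \log(1/\epsilon)&\text{if }2\beta>q.\end{cases}$$

**Theorem 1** *Let $\Phi$ be reasonable, let $0<\beta<q$ and $C_\lambda>0$, and let $C_\beta$ be sufficiently large in terms of $\Phi,\lambda,\beta,C_\lambda$. The following hold for all sufficiently small $\epsilon>0$.*

*(1) There is an $\epsilon$-accurate learner with*
$$n\lesssim N_\epsilon,\qquad\mathsf{Mean}\lesssim T_\epsilon,\qquad\mathsf{Max}\lesssim W_\epsilon,\qquad\mathsf{Train}\lesssim N_\epsilon T_\epsilon .$$

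*(2) Every $\epsilon$-accurate learner, whatever its sample size and training cost, has $\mathsf{Mean}\gtrsim T_\epsilon$ and $\mathsf{Max}\gtrsim W_\epsilon$.*

*(3) Every $\epsilon$-accurate learner has $n\gtrsim N_\epsilon$ and*
$$\mathsf{Train}+\epsilon^{-q}\cdot\mathsf{Mean}\gtrsim N_\epsilon\cdot\max\{1,\epsilon^{-(q-2\beta)}\}.$$

Thus $\mathcal E_n$ is the minimax rate. The optimal costs of attaining it have the following orders.

| Minimax rate | Mean cost | Maximal cost |
|---|---|---|
| Slower than $n^{-1/2}$ | $n\mathcal E_n^2=n^{\frac{1-2\lambda\beta}{2\lambda+1}}$ | $n^{\frac{1-\lambda\beta}{2\lambda+1}}$ |
| Equal to $n^{-1/2}$ | $\log^2n$ | $n^{\frac{1-\lambda\beta}{2\lambda+1}}$ |
| Faster than $n^{-1/2}$ | $\log n$ | $n^{\frac{1-\lambda\beta}{2\lambda+1}}$ |

Every entry is polynomially smaller than the cost $n^{1/(2\lambda+1)}$ in Section 3.2. If $\mathsf{Mean}\lesssim T_\epsilon$, then the term $\epsilon^{-q}\cdot\mathsf{Mean}$ in (3) is negligible. Among such learners the training cost in (1) is therefore optimal when $2\beta<q$, and optimal up to the logarithmic factor $T_\epsilon$ otherwise.

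Theorem 1 also gives the trade-off between data and time. For instance, when $2\beta<q$, the minimax excess risk with $n$ examples and mean cost at most $t$ is
$$\Theta\Big(n^{-\frac{1+\beta}{2+q}}+t^{-\frac{1+\beta}{q-2\beta}}\Big)$$
for large $n$ and $t$.

The three regimes arise from a single sum. Points with margin about $2^{-j}$ have mass $2^{-j\beta}$, and they must be located to within a ball of mass $2^{-jq}$. A search confined to these points takes $2^{j(q-\beta)}$ evaluations, and only a fraction $2^{-j\beta}$ of test points require it. The margin therefore enters twice. Errors at coarse scales must be rare, which contributes a factor $J-j+1$ when $\epsilon\asymp2^{-J}$. The total is
$$\sum_{j=0}^J(J-j+1)\,2^{j(q-2\beta)}\asymp T_{2^{-J}}.\tag{1}$$
In Appendix A we construct a distribution which forces every term of (1). Part (3) is proved in Appendix B. Part (1) follows from Theorem 2 below, with $2^{-J}$ a sufficiently small multiple of $\epsilon$.

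## 5. The nearest neighbour cascade

Fix a depth $J\ge1$, and put $H=\max\{1,LC_\lambda\}$ and $b=2q+5$. For $j=0,\dots,J$ let
$$\epsilon_j=2^{-j},\qquad p_j=(\epsilon_j/(3H))^q,\qquad\delta_j=2^{-b(J-j+1)},\qquad u_j=\log(4L/\delta_j),$$
$$m_j=\lceil u_j/p_j\rceil,\qquad k_j=\lceil5u_j/\epsilon_j^2\rceil,\qquad n_j=\lceil4k_j/p_j\rceil.$$
Level $j$ is a list $A_j$ of prototypes, each of which stores a vector of estimated costs. Let $\hat\psi_j(x)$ be the vector stored at the prototype in $A_j$ nearest to $x$, or zero if $A_j$ is empty. Ties in distance are always broken by index.

**Prediction.** Start with $\mathcal Y_{-1}=\mathcal Y$. For $j=0,1,\dots$:

1. Compute $\hat\psi_j(x)$ by scanning $A_j$.
2. Let $\mathcal Y_j=\{y\in\mathcal Y_{j-1}:\hat\psi_j(x)_y\le\min_{l\in\mathcal Y_{j-1}}\hat\psi_j(x)_l+4\epsilon_j\}$.
3. If $\#\mathcal Y_j=1$ or $j=J$, output $\min\mathcal Y_j$ and stop.

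Let $\mathcal R_j$ be the set of points which reach level $j$, with $\mathcal R_j=\mathcal X$ for $j\le0$. It is determined by the levels below $j$.

**Training.** For $j=0,\dots,J$, using fresh examples at each step:

1. Take $m_j$ candidate features, and let $A_j$ consist of those in $\mathcal R_{j-2}$.
2. Take $n_j$ examples, and let $D_j$ consist of those whose features lie in $\mathcal R_{j-2}$.
3. At each $z\in A_j$, store the average of the vectors $(\phi_{yY})_{y\in\mathcal Y}$ over the $k_j$ examples $(X,Y)\in D_j$ nearest to $z$. Store zero if $\#D_j<k_j$.

Membership of $\mathcal R_{j-2}$ is tested by running the levels already built.

**Theorem 2** *Let $\Phi$ be any cost matrix, let $\mathbb P\in\mathcal P_\Phi(\Gamma)$ with $0<\beta<q$, and put $\epsilon=2^{-J}$. The cascade uses $O(N_\epsilon)$ examples and has expected excess risk $O(\epsilon^{1+\beta})$. Its mean cost is $O(T_\epsilon)$ and its training cost is $O(N_\epsilon T_\epsilon)$. Its maximal cost and expected number of prototypes are $O(W_\epsilon)$.*

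The algorithm does not depend on $\beta$ or $C_\beta$. It uses only comparisons between distances, although the lower bounds allow their exact values. The proof is in Appendix C.

Early stopping is a familiar way to speed up classifiers (Viola and Jones, 2001; Athitsos et al., 2005). Refining only the uncertain region is standard in nonparametric active learning, where it saves labels (Minsker, 2012; Locatelli et al., 2017; Ndjia Njike and Siebert, 2023). Here that region cannot be represented by a grid, and deciding membership of it is the very cost we wish to control.

## 6. Classification in high dimensions

We now allow the classifier to be any program. Say that an exponent $t\ge0$ is *attainable in the mean* if there are a program and a constant $K$ with the following property. For all $d\ge2$ and $\epsilon\le1/2$, some learning rule maps a sample to a table of size at most $(d/\epsilon)^K$. For every distribution in $\mathcal P_\Phi(\Gamma)$ on $\{0,1\}^d$, the resulting classifier has expected excess risk at most $\epsilon^{1+\beta}$ and mean running time at most $\epsilon^{-t}d^K$.

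The rule may be randomised, and its sample size and training time are unrestricted. Let $t_{\rm mean}$ be the infimum of these exponents. Define $t_{\max}$ in the same way, using the expected maximal running time.

**Theorem 3** *Under the assumptions of Theorem 1,*
$$t_{\max}=\kappa_*(q-\beta),\qquad t_{\rm mean}=\max\{0,\ \kappa_*(q-\beta)-\beta\}.$$
*Both infima are approached by rules which use $O(N_\epsilon)$ examples.*

Theorem 3 is unconditional. To evaluate $\kappa_*$ we use the *non-uniform strong exponential time hypothesis*, in the following form. For every $\delta>0$ there is a $k$ such that no program decides satisfiability of $k$-CNF formulae on $V$ variables in time $O(2^{(1-\delta)V})$, even with a table of that size depending only on $V$.

**Corollary 4** *Under this hypothesis $\kappa_*=1$. Hence $t_{\max}=q-\beta$ and $t_{\rm mean}=\max\{0,q-2\beta\}$, which are the exponents of the cascade with linear scans.*

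The obstacle to the lower bound is that a classifier need only be right on most test points, whilst a search structure must answer every query. We encode a search problem in such a way that *every* distribution on its queries yields a member of $\mathcal P_\Phi(\Gamma)$. Boosting then combines $O(d)$ classifiers into an exact search structure. The details are in Appendix D.

## 7. Discussion

We have found the order of the computation needed for minimax optimal prediction on metric spaces. Classification can be exponentially cheaper than finding even approximate neighbours, and the transition occurs at the rate $n^{-1/2}$. In high dimensions, the cost which remains is that of exact search. Under the hypothesis of Corollary 4, additional structure, such as the manifold assumption of Reeve and Brown (2017), is therefore needed for approximate search to give any further polynomial gain.

Several questions remain. The cascade uses $\lambda$ and $C_\lambda$, and it would be useful to adapt to them. A logarithmic gap remains in the training cost when $2\beta\ge q$. Our upper bounds on cost do not cover distributions with a positive mass of exact ties. Finally, we do not know whether the uniform strong exponential time hypothesis suffices for Corollary 4 when training takes polynomial time.

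## Appendix A. Lower bound for the cost of prediction

We begin with a construction shared by all of our lower bounds. The first lemma is a variant of Lemma A.1 of Reeve and Brown (2017) which avoids ties.

**Lemma A.1** *If $\Phi$ is reasonable, there are vectors $\boldsymbol n_0,\boldsymbol v$ with $\|\boldsymbol v\|_\infty\le1$ and constants $s_0,c_\Phi>0$ such that the following holds. For $|s|\le s_0$, the vector $\boldsymbol n_0+s\boldsymbol v$ is a probability vector with all entries at least $c_\Phi$ and margin at least $c_\Phi|s|$. If $s\neq0$, its optimal label is $1$ exactly when $s<0$.*

**Proof** The rows of $\Phi$ are distinct. We may therefore choose an interior point $\boldsymbol a$ of the simplex, near the first vertex, at which all labels have distinct costs and label $1$ is optimal. Choose an interior point $\boldsymbol a'$, near the second vertex, at which label $1$ is not optimal. Put $\boldsymbol v=\boldsymbol a'-\boldsymbol a$.

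Label $1$ is optimal on a closed initial part of the segment from $\boldsymbol a$ to $\boldsymbol a'$. Let $\boldsymbol n_0$ be the last point of this part. The difference between the costs of two labels at $\boldsymbol n_0+s\boldsymbol v$ is affine in $s$ and not identically zero. Its absolute value is thus at least a constant multiple of $|s|$ for small $s$. ∎

Put $M_j=4\lceil2^{j(q-\beta)}\rceil$. A *$j$-core* is a finite metric space $\mathcal X_j$, with a probability measure $\mu_j$ and signs $\sigma(x)\in\{-1,+1\}$, such that
$$\mu_j\big(B_{\rho(x,x')}(x)\big)\ge\frac1{4M_j}\qquad\text{whenever }\sigma(x)\ne\sigma(x').\tag{2}$$
A single point is always a core. A *stack* is a disjoint union of cores $\mathcal X_0,\dots,\mathcal X_J$, with a metric extending theirs, in which $\rho(x,x'')<\rho(x,x')$ whenever $x\in\mathcal X_i$, $x'\in\mathcal X_l$, $x''\in\mathcal X_{l'}$ and $|i-l'|<|i-l|$. Cores of diameter at most $2$ can be stacked by putting distance $3|i-l|$ between $\mathcal X_i$ and $\mathcal X_l$.

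We equip a stack with
$$\mu=\sum_{j=0}^Jw_j\mu_j,\qquad w_j=\frac{2^{-j\beta}}{\sum_{i=0}^J2^{-i\beta}}\asymp2^{-j\beta},\qquad\eta(x)=\boldsymbol n_0+s_12^{-j}\sigma(x)\boldsymbol v\quad(x\in\mathcal X_j).$$
We read the prediction $1$ as the sign $-1$, and any other prediction as $+1$. Let $e_j$ be the probability that a learner predicts the wrong sign at a test point drawn from $\mu_j$.

**Lemma A.2** *There are constants $s_1\in(0,s_0]$ and $c_*\in(0,1/2]$ such that, for sufficiently large $C_\beta$, every stack belongs to $\mathcal P_\Phi(\Gamma)$. If a learner has expected excess risk at most $\epsilon^{1+\beta}$ on the stack, with $\epsilon\le c_*2^{-J}$, then $e_j\le2^{-(J-j)}/40$ for all $j$.*

**Proof** Take $x\in\mathcal X_i$ and $x'\in\mathcal X_l$ with $\eta(x)\ne\eta(x')$. Put $j=\min\{i,l\}$ and $B=B_{\rho(x,x')}(x)$. If $l=i$, then $\mu(B)\ge w_j/(4M_j)$ by (2). If $l>i$, then $B\supseteq\mathcal X_j$. If $l<i$, then $B\supseteq\mathcal X_{j+1}$. Since $\beta<q$, in each case $\mu(B)\gtrsim2^{-jq}$. As $\|\eta(x)-\eta(x')\|_\infty\le2s_12^{-j}$, measure-smoothness holds for small $s_1$.

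On $\mathcal X_j$ the margin is at least $c_\Phi s_12^{-j}$. Summing the weights $w_j$ gives the margin condition for large $C_\beta$. The expected excess risk is at least $c_\Phi s_12^{-j}w_je_j$. Hence $e_j\lesssim(2^j\epsilon)^{1+\beta}$, which gives the last claim for small $c_*$. ∎

**Proof of Theorem 1(2)** Take an $\epsilon$-accurate learner with sample size $n$. Let $J$ be the largest integer with $\epsilon\le c_*2^{-J}$. For each $j\le J$ write $M=M_j$, and choose a multiple $\ell$ of $M$ with $e^{-2\ell/M}\le2^{-J}/5$. The core $\mathcal X_j$ has four parts, each carrying mass $1/4$ spread uniformly:

- $\ell$ *hubs*, of sign $-1$;
- one point $o$, of sign $+1$;
- *blank leaves* $(\emptyset,r)$, of sign $+1$, where $r\in\{1,\dots,2n\}$;
- *marked leaves* $(S,r)$, of sign $-1$, where $S$ is a set of $\ell/M$ hubs and $r\in\{1,\dots,2n\}$.

Distinct hubs are at distance $1$. A marked leaf $(S,r)$ is at distance $1$ from each hub in $S$. Every leaf is at distance $3/2$ from $o$. All other distances between distinct points equal $2$. This is a metric, since its non-zero values lie in $[1,2]$.

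To check (2), consider the open ball about $x$ which reaches a point of opposite sign. If $x$ is a hub, the ball contains all hubs. If $x$ is $o$ or a blank leaf, it contains $o$. If $x=(S,r)$ is marked, it contains $S$, which has mass $1/(4M)$. We stack these cores.

Condition on the sample and the seed. Call a leaf *fresh* if its index $r$ occurs in no training point. At least half of the indices are fresh. All fresh blank leaves of $\mathcal X_j$ have the same distances to the sample. On them the learner therefore makes the same $t_j$ evaluations and the same prediction.

The learner behaves identically on a fresh marked leaf whose set $S$ avoids the hubs involved in these evaluations. If $t_j\le\ell/2$, a uniform $S$ does so with probability at least
$$\prod_{i<t_j}\Big(1-\frac{\ell/M}{\ell-i}\Big)\ge(1-2/M)^{t_j}\ge e^{-4t_j/M}.$$
For every $t_j$, this probability is thus at least $e^{-4t_j/M}-e^{-2\ell/M}$. The common prediction is wrong either for the blank leaves or for these marked leaves. By Jensen's inequality,
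$$e_j\ge\tfrac18\big(e^{-4\mathbb Et_j/M}-2^{-J}/5\big).$$
Lemma A.2 now gives $e^{-4\mathbb Et_j/M}\le2^{-(J-j+1)}$, so $\mathbb Et_j\gtrsim(J-j+1)M_j$.

The fresh blank leaves of $\mathcal X_j$ have mass at least $w_j/8$. By (1),
$$\mathsf{Mean}\ge\tfrac18\sum_jw_j\,\mathbb Et_j\gtrsim T_\epsilon,\qquad\mathsf{Max}\ge\mathbb Et_J\gtrsim W_\epsilon.\qquad∎$$

## Appendix B. Lower bounds for sample size and training

We must bound the information in adaptively chosen tests of whether two training points coincide. Negative answers make the unknown points dependent. We control this dependence with the recursion for graph colourings of Gamarnik and Katz (2012).

Take $M\ge100$ colours and put $\Delta=\lfloor M/100\rfloor$. A *system* is a finite graph with a set $F_v$ of forbidden colours at each vertex, such that $\deg(v)+\#F_v\le\Delta$. Given positive weights $g_v(a)$, let $P_g$ be the distribution proportional to $\prod_vg_v(a_v)$ on the proper colourings $(a_v)$ which avoid the forbidden colours. Let $P_1$ correspond to $g\equiv1$. Conditioning on the colour of a vertex leaves a system on the remaining vertices, since its edges turn into forbidden colours.

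**Lemma B.1** *Suppose that $|\log g_v(a)|\le\theta\le1/10$ for all $v,a$. Then, for every vertex $v$ and colour $a\notin F_v$,*
$$P_g(a_v=a)\le\frac2M,\qquad\left|\log\frac{P_g(a_v=a)}{P_1(a_v=a)}\right|\le4\theta.$$

**Proof** Given all the other colours, at least $M-\Delta$ colours are available at $v$. Each has probability at most $e^{2\theta}/(M-\Delta)\le2/M$.

For the second claim we use induction on the number of vertices. Let $v_1,\dots,v_D$ be the neighbours of $v$. As a function of $a\notin F_v$,
$$P_g(a_v=a)\propto g_v(a)\prod_{i=1}^D(1-\xi^g_{i,a}).$$
Here $\xi^g_{i,a}$ is the probability that $v_i$ has colour $a$ once $v$ is deleted and $a$ is forbidden at $v_1,\dots,v_{i-1}$. This is a marginal in a smaller system, so $\xi^g_{i,a},\xi^1_{i,a}\le2/M$. The inductive hypothesis gives $|\xi^g_{i,a}-\xi^1_{i,a}|\le8\theta/M$.

On replacing $g$ by $1$, the logarithm of the right-hand side therefore changes by at most $\theta+16\theta\Delta/M\le2\theta$. Normalisation at most doubles this. ∎

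**Proof of Theorem 1(3)** Let $J$ be as in Appendix A and put $M=M_J$. For $j<J$, let $\mathcal X_j$ be a single point of sign $+1$. Let $\mathcal X_J$ consist of $M$ equally likely points $(i,\pm1)$, $i\le M/2$, at mutual distance $1$. Given $\boldsymbol\sigma\in\{-1,+1\}^{M/2}$, give $(i,\pm1)$ the sign $\pm\sigma_i$. This is a core, and we denote the stacked distribution by $\mathbb P_{\boldsymbol\sigma}$.

Let $\mathbb P_0$ be the same distribution, but with $\eta=\boldsymbol n_0$ on $\mathcal X_J$. The signs on $\mathcal X_J$ are balanced. Hence the pair consisting of an example's label and the index of its core has the same law under all these distributions. Given the label, the likelihood ratio $g$ of the feature under $\mathbb P_{\boldsymbol\sigma}$ against $\mathbb P_0$ equals $1$ outside $\mathcal X_J$. On $\mathcal X_J$ it satisfies $|\log g|\le\theta$, with $\theta\asymp\epsilon$. For small $\epsilon$ we have $M\ge100$ and $\theta\le1/10$.

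Train the learner, and then run it on each point $(i,+1)$ to obtain an estimate of $\sigma_i$. Each of these points has mass $w_J/M\asymp\epsilon^q$. The total number $Q$ of evaluations therefore satisfies
$$\bar Q:=\max_{\boldsymbol\sigma}\mathbb E_{\boldsymbol\sigma}Q\lesssim\mathsf{Train}+\epsilon^{-q}\cdot\mathsf{Mean}.$$

Take $\boldsymbol\sigma$ uniform. By Lemma A.2, the estimates have average error probability at most $1/20$. Let $\mathcal T$ be any transcript which determines them, with laws $\mathbb P^{\mathcal T}_{\boldsymbol\sigma}$. Fano's inequality for each coordinate, and concavity of the binary entropy $h$, give
$$\max_{\boldsymbol\sigma}\mathrm{KL}\big(\mathbb P^{\mathcal T}_{\boldsymbol\sigma}\,\|\,\mathbb P_0^{\mathcal T}\big)\ge I(\boldsymbol\sigma;\mathcal T)\ge\tfrac M2\big(\log2-h(1/20)\big)\ge\tfrac M5.\tag{3}$$
We bound the left-hand side for two transcripts, using the chain rule and $\mathrm{KL}\le\chi^2$.

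*First transcript.* Reveal the seed and all labels. Then reveal each training feature when it first takes part in an evaluation. Each such feature contributes $O(w_J\theta^2)$, and there are at most $\min\{n,2Q\}$ of them. By (3), both $n$ and $\bar Q$ are $\gtrsim M/(w_J\theta^2)\asymp N_\epsilon$.

*Second transcript.* Reveal the seed, all labels, and the core of each training point. Regard the position of a point within $\mathcal X_J$ as its colour. The test points have known colours, and the only informative evaluations ask whether two colours agree. If they agree, reveal the common colour. Also reveal the colour of any point as soon as it has taken part in $\Delta$ evaluations.

At every stage the unrevealed colours form a system, whose edges and forbidden colours record the negative answers. Its law is $P_g$ under $\mathbb P_{\boldsymbol\sigma}$ and $P_1$ under $\mathbb P_0$.

Consider an evaluation involving an unrevealed point. Apply Lemma B.1 to this point and, if the other point is also unrevealed, apply it again after conditioning on the first. The outcomes "both have colour $a$" have total probability at most $2/M$ under either law. Each possible one has log-likelihood ratio at most $8\theta$ in absolute value. The probabilities of the remaining outcome differ by $O(\theta/M)$. The evaluation therefore contributes $O(\theta^2/M)$.

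Revealing a colour after $\Delta$ evaluations contributes $O(\theta^2)$, and this happens at most $2Q/\Delta$ times. The total divergence is thus $O(\theta^2\bar Q/M)$. By (3),
$$\bar Q\gtrsim M^2/\theta^2\asymp N_\epsilon\cdot\epsilon^{-(q-2\beta)}.\qquad∎$$

## Appendix C. Bounding the risk and cost of the cascade

We discard a null set, so that Definition 2.1 holds for all pairs. Let $\mathcal N_j(x)$ be the closed ball about $x$ of radius $\inf\{r\ge0:\mu(\overline B_r(x))\ge p_j\}$. It has mass at least $p_j$, and the open ball of the same radius has mass at most $p_j$. Hence, for all $x'\in\mathcal N_j(x)$,
$$\|\psi(x')-\psi(x)\|_\infty\le\epsilon_j/3,\qquad|G(x')-G(x)|\le2\epsilon_j/3.\tag{4}$$
Say that level $j$ *fails at* $x$ if $\|\hat\psi_j(x)-\psi(x)\|_\infty>\epsilon_j$. This is defined whether or not $x$ reaches that level. Put $U_j=\{G\le12\epsilon_j\}$.

**Lemma C.1** *Suppose that no level below $j$ fails at $x$.*

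*(a) If $x\in\mathcal R_j$, then $x\in U_j$ and the output has regret at most $12\epsilon_j$.*

*(b) If $G(x)\le4\epsilon_j$, then $x\in\mathcal R_j$.*

*(c) If the cascade stops below level $j$ with a single label, that label is optimal.*

**Proof** The case $j=0$ is immediate, since costs lie in $[0,1]$. For each visited level $i<j$, induction shows that $\mathcal Y_i$ contains every label with regret at most $2\epsilon_i$. In particular it contains an optimal label, and comparison with that label shows that every member of $\mathcal Y_i$ has regret at most $6\epsilon_i$. Since $\epsilon_{j-1}=2\epsilon_j$, all three claims follow. ∎

**Lemma C.2** *For each $x\in U_j$, level $j$ fails at $x$ with probability at most $\delta_j$.*

**Proof** We use induction on $j$. The set $V=\{G\le16\epsilon_j\}$ is contained in $U_i$ for every $i<j$. By Lemma C.1(b) and the inductive hypothesis, each fixed point of $V$ lies outside $\mathcal R_{j-2}$ with probability at most
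$$\sum_{i<j}\delta_i\le\delta_j/31.\tag{5}$$

Let $z$ be the nearest to $x$ among all $m_j$ candidates, *before* they are filtered. Then $z$ is independent of the earlier levels. It lies in $\mathcal N_j(x)$ except with probability $e^{-m_jp_j}\le e^{-u_j}$. Condition on such a $z$. By (4), both $z$ and $\mathcal N_j(z)$ lie in $V$. We exclude four further events.

1. The point $z$ is filtered out. By (5), this has probability at most $\delta_j/31$. Otherwise $z$ is the prototype nearest to $x$.
2. More than half the mass of $\mathcal N_j(z)$ lies outside $\mathcal R_{j-2}$. By (5), Fubini's theorem and Markov's inequality, this has probability at most $2\delta_j/31$.
3. Fewer than $k_j$ features from $D_j$ lie in $\mathcal N_j(z)$. Outside event 2 their number is conditionally binomial with mean at least $2k_j$, so the probability is at most $e^{-k_j/4}\le e^{-u_j}$.
4. The vector stored at $z$ differs by more than $\epsilon_j/3$, in some entry, from the average of $\psi$ over the $k_j$ neighbours used. The choice of neighbours does not depend on their labels. Hoeffding's inequality bounds the probability by $2Le^{-2k_j\epsilon_j^2/9}\le2Le^{-u_j}$.

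Outside these events the neighbours lie in $\mathcal N_j(z)$, and two applications of (4) give $\|\hat\psi_j(x)-\psi(x)\|_\infty\le\epsilon_j$. The total probability excluded is at most $3\delta_j/31+(2L+2)e^{-u_j}\le\delta_j$. ∎

**Proof of Theorem 2** The number of examples used is
$$\sum_j(m_j+n_j)\lesssim\sum_j(J-j+1)2^{j(2+q)}\lesssim N_\epsilon.$$

*Risk.* Let $f_i$ be the mass of the points of $U_i$ at which level $i$ fails. By Lemma C.2, $\mathbb Ef_i\le\delta_i\mu(U_i)$.

Apply Lemma C.1 to a point $x$. If $i$ is the first visited level which fails at $x$, then $x\in U_i$ and the regret is at most $12\epsilon_i$. If no visited level fails, then either the output is optimal, or $x\in U_J$ and the regret is at most $12\epsilon_J$. Since $\mu(U_i)\lesssim\epsilon_i^\beta$ and $b>1+\beta$, the expected excess risk is at most
$$12\epsilon_J\,\mu(U_J)+\sum_{i=0}^J12\epsilon_i\delta_i\,\mu(U_i)\lesssim\epsilon_J^{1+\beta}.$$

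*Prediction.* The same argument gives $\mu(\mathcal R_j)\le\mu(U_j)+\sum_{i<j}f_i$. As $f_i\le\mu(U_i)$, we have $\mathbb Ef_i^2\le\delta_i\mu(U_i)^2$. Minkowski's inequality and $b/2>\beta$ yield
$$\big(\mathbb E\,\mu(\mathcal R_j)^2\big)^{1/2}\lesssim\epsilon_j^\beta+\sum_{i<j}\epsilon_i^\beta\,2^{-b(J-i)/2}\lesssim\epsilon_j^\beta.$$
Given the earlier levels, $\#A_j$ and $\#D_j$ are independent, with means $m_j\mu(\mathcal R_{j-2})$ and $n_j\mu(\mathcal R_{j-2})$. Since $\mathcal R_j\subseteq\mathcal R_{j-2}$, we obtain
$$\mathbb E\,\#A_j\lesssim m_j\epsilon_j^\beta,\qquad\mathbb E\big[\mu(\mathcal R_j)\,\#A_j\big]\lesssim m_j\epsilon_j^{2\beta},\qquad\mathbb E\big[\#A_j\,\#D_j\big]\lesssim n_jm_j\epsilon_j^{2\beta}.\tag{6}$$
Now $m_j\lesssim(J-j+1)2^{jq}$. Summing the first bound shows that the expected number of prototypes, and hence the maximal cost, is $O(W_\epsilon)$. Summing the second and using (1) gives mean cost $O(T_\epsilon)$.

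*Training.* Filtering a fresh example costs no more in expectation than a prediction, so all filtering costs $O(N_\epsilon T_\epsilon)$. Finding the neighbours of the prototypes takes $\sum_j\#A_j\,\#D_j$ evaluations. By the third bound in (6), this also has expectation $O(N_\epsilon T_\epsilon)$. ∎

## Appendix D. Equivalence with exact search

**Proof of Theorem 3, upper bounds** Take any $\kappa\le1$ which is admissible in Definition 3.2. Train the cascade with $2^{-J}$ a sufficiently small multiple of $\epsilon$. Remove repeated prototypes, keeping first occurrences, and replace each scan by a search structure. At each prototype store the induced map $\mathcal Y_{j-1}\mapsto\mathcal Y_j$, which has constant size. The resulting table has size polynomial in $d/\epsilon$.

Level $j$ takes time $(1+(\#A_j)^\kappa)\cdot\mathrm{poly}(d)$. By (6) and the inequalities of Jensen and Hölder,
$$\mathbb E(\#A_j)^\kappa\lesssim(J+1)\,2^{j\kappa(q-\beta)},$$
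$$\mathbb E\big[\mu(\mathcal R_j)(\#A_j)^\kappa\big]\le\big(\mathbb E\mu(\mathcal R_j)\big)^{1-\kappa}\big(\mathbb E[\mu(\mathcal R_j)\#A_j]\big)^\kappa\lesssim(J+1)\,2^{j(\kappa(q-\beta)-\beta)}.$$
Sum over $j$ and let $\kappa$ tend to $\kappa_*$. ∎

For the lower bounds, fix $A\subseteq\{0,1\}^d$ with $1\le\#A\le m$, where $2\le m\le2^d$, and fix $r\in\{0,\dots,d\}$. Call a query $x$ *near* if $\rho(x,A)\le r$. Let $J$ be the least non-negative integer with $M_J\ge m$, so that $J=O(d)$.

**Lemma D.1** *There are $d'=\mathrm{poly}(d)$ and a map $\iota:\{0,1\}^d\to\{0,1\}^{d'}$, computable in time $\mathrm{poly}(d)$, with the following property. For every distribution $\pi$ on $\{0,1\}^d$ there is a stack in $\{0,1\}^{d'}$ such that $\mu_J(\iota(x))=\pi(x)/3$, and $\iota(x)$ has sign $-1$ exactly when $x$ is near.*

**Proof** Choose a prime $P\in[6d,12d]$. Let $c(x)\in\{0,1\}^{P^2}$ be the indicator of the graph of the polynomial $\sum_ix_iz^{i-1}$ over $\mathbb F_P$. Each $c(x)$ has $P$ ones. Distinct graphs share at most $d-1$ points, so their indicators are at distance at least $2(P-d+1)>P+3d+1$.

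Write $\bar x$ for the complement of $x$. Using blocks of lengths $d,d,d,2r+1,P^2$, define
$$h(a)=(a,\bar a,\mathbf1,\mathbf0,\mathbf0),\qquad o=(\mathbf0,\mathbf0,\mathbf0,\mathbf1,\mathbf0),\qquad\iota_0(x)=(x,\bar x,\mathbf0,\mathbf0,c(x)),$$
for $a\in A$ and $x\in\{0,1\}^d$. For $x'\ne x$ we have
$$\rho(\iota_0(x),h(a))=P+d+2\rho(x,a),\qquad\rho(\iota_0(x),o)=P+d+2r+1<\rho(\iota_0(x),\iota_0(x')).$$

The points $h(a)$ have sign $-1$ and share mass $1/3$ equally. The point $o$ has sign $+1$ and mass $1/3$. The point $\iota_0(x)$ has mass $\pi(x)/3$, and has sign $-1$ exactly when $x$ is near.

Condition (2) holds at $h(a)$ and at $o$, since each has mass at least $1/(3m)$. If $x$ is near, some $h(a)$ is strictly closer to $\iota_0(x)$ than every point of sign $+1$. Otherwise $o$ is strictly closer than every point of sign $-1$. So this is a $J$-core, in a cube whose dimension we call $d_1$.

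For $j<J$ take the single point $\mathbf0$ as the core. To each point of core $j$ append a block of length $J(d_1+1)$, consisting of $(J-j)(d_1+1)$ ones followed by zeros. Distances between cores $i$ and $l$ then lie between $|i-l|(d_1+1)$ and $|i-l|(d_1+1)+d_1$, so we have a stack. Let $\iota(x)$ be $\iota_0(x)$ followed by zeros. ∎

**Proof of Theorem 3, lower bounds** Suppose that $t$ is attainable in the mean, with constant $K$. Put $\epsilon=c_*2^{-J}\asymp m^{-1/(q-\beta)}$. Fix $\pi$, and apply the learning rule for $(d',\epsilon)$ to the stack of Lemma D.1.

For $x\sim\pi$, Lemma A.2 shows that the sign predicted at $\iota(x)$ is wrong with probability at most $3e_J\le1/8$. The expected running time at $\iota(x)$ is at most
$$\tau=3w_J^{-1}\epsilon^{-t}(d')^K.$$
Stop the program after $8\tau$ steps, returning an arbitrary sign if it has not finished. By Markov's inequality, the error probability is now at most $1/4$. Thus, for every $\pi$, some table gives error at most $1/4$ under $\pi$.

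We now use the game-theoretic form of boosting (Freund and Schapire, 1996). The map $\iota$ and the time limit do not depend on $\pi$, and there are finitely many tables. By von Neumann's minimax theorem, there is a distribution on tables under which each individual query is answered wrongly with probability at most $1/4$. Draw $6d+1$ tables independently. By Hoeffding's inequality, their majority vote is wrong on a given query with probability at most $e^{-(6d+1)/8}<2^{-d}$. Some choice of tables therefore decides whether $\rho(x,A)\le r$ for every $x$.

Given a list of $m$ points, store such tables for every radius and every initial segment of the list. Binary search over radii, and then over initial segments, finds the first nearest point using $O(d)$ decisions. The total size is polynomial in $md$, and the query time is
$$\tau\cdot\mathrm{poly}(d)\le m^{(t+\beta)/(q-\beta)}\cdot\mathrm{poly}(d).$$
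Hence $t\ge\kappa_*(q-\beta)-\beta$. For the maximal running time the same argument applies without the factor $w_J^{-1}$, and gives $t\ge\kappa_*(q-\beta)$. ∎

**Proof of Corollary 4** We combine the splitting argument of Williams (2005) with the device of preprocessing all possible clauses, which Bennett et al. (2017) used for lattice problems. Suppose that some $\kappa<1$ is admissible, with constant $K$. Given $k$ and $V$, put $v=\lfloor V/(2K)\rfloor$.

Index the coordinates by all clauses on between $1$ and $k$ distinct variables among the first $v$. Represent each of the $2^v$ assignments by the indicator of the clauses it satisfies. These vectors are distinct and have a common weight $s$. Their search table has size $2^{V/2}\mathrm{poly}(V)$ and depends only on $k$ and $V$.

Represent a formula $F$ on these variables by the indicator of its clauses. Its distance from an assignment is $s+\#F$ minus twice the number of its clauses which that assignment satisfies. One query therefore decides whether $F$ is satisfiable.

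Given a $k$-CNF formula on $V$ variables, make one query for each assignment of the other $V-v$ variables which leaves no empty clause. This takes time $2^{V-(1-\kappa)v}\mathrm{poly}(V)$. The saving $(1-\kappa)/(2K)$ in the exponent is independent of $k$, which contradicts the hypothesis. ∎
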